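# When Is Tail-Optimal Deferrable Load Control Possible?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) of deferrable loads gives a load variation that is small on average and concentrated around its mean, but large in the worst case. We ask whether another real-time controller has a better distribution, and whether one controller can be best at every confidence level. We consider fully flexible loads and bounded i.i.d. forecast updates as the horizon $T$ grows. We prove that a single controller can asymptotically minimize all quantiles of the load variation, from the median to the worst case, if and only if the updates are symmetrically distributed. In the symmetric case we construct such a controller and find the optimal quantiles to leading order. The controller matches the mean of MPC with one third of its worst case. For uniform updates, MPC exceeds the optimal $(1-T^{-l})$-quantile by a factor that rises from 1 to 4 with $l$.

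## I. Introduction

As wind and solar supply more of our electricity, the net load on conventional generators becomes harder to forecast. Electric vehicles and other deferrable loads can absorb some of this uncertainty, since their consumption can be moved within the day. A utility that schedules them wants a flat aggregate load, and must act before it knows how much energy the day will require.

Flatness is therefore random, and different users care about different parts of its distribution. Fuel bills depend on the mean, reserve planning on a high percentile, and firm guarantees on the worst case. This paper asks whether these goals call for different controllers.

### A. Model predictive deferrable load control

The standard controller for this problem is the shrinking horizon MPC of Gan et al. [1], whose expected load variation is of order $\ln T/T$ for short-memory errors. Chen, Gan, Low and Wierman [2] proved that its load variation concentrates around the mean. They also showed that its worst case is essentially that of no control. Both papers assume that valley filling is always feasible.

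These results describe one algorithm, as does the later concentration bound of [3] for online convex optimization. They do not say how much of the tail is unavoidable. Guarantees for stochastic and adversarial inputs together are known for smoothed online optimization [4], but these concern only the mean and the worst case.

The classical way to shape a tail is risk-sensitive control [5], [6], in which a parameter is chosen in advance. Chertkov et al. [7] instead choose a stationary linear feedback to minimize the tail at one given threshold. Merhav [8] gives sufficient conditions for one strategy to optimize the growth rate of all exponential moments of a cost. We take the term *tail-optimal* from Wierman and Zwart [9], who study scheduling across job size distributions. Here the distribution is fixed and the confidence level varies.

### B. Contributions of this paper

Throughout, loads are fully flexible. Except where stated, forecast updates are bounded and i.i.d.

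*Our main result, Theorem 2, is that one controller can asymptotically minimize every quantile from the median upward if and only if the updates are symmetric.*

For symmetric updates, Theorem 3 gives the optimal quantiles to leading order, together with a controller that attains all of them. The controller learns its own risk-sensitivity parameter by online gradient ascent. For asymmetric updates, Theorem 4 shows that every controller with a vanishing median loses a constant at some other quantile.

Two further results measure what MPC gives up. Theorem 1 finds the exact minimax load variation for every horizon and every sequence of error bounds. For a constant bound it is asymptotically one third of that of MPC. Proposition 1 removes a factor $\ln T$ from the tail bound of [2], and is sharp at polynomial confidence levels for uniform updates.

## II. Model

We use the model of [1], [2]. The aggregate load $d(t)$, $t=1,\dots,T$, is the sum of a baseload and the deferrable loads. Its variation is
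$$V:=\frac1T\sum_{t=1}^T\Big(d(t)-\frac1T\sum_{\tau=1}^Td(\tau)\Big)^2 .$$

At time $t$, deferrable loads with total request $a(t)$ arrive, where $\mathbb Ea(t)=\lambda$. A centered baseload innovation $e(t)$ is also revealed, and it shifts the baseload at time $\tau\ge t$ by $f(\tau-t)e(t)$. Let $\hat E_t$ be the time-$t$ forecast of the total energy used over the horizon. With $F(k):=f(0)+\dots+f(k)$, the **forecast update** is
$$x_t:=\hat E_t-\hat E_{t-1}=a(t)-\lambda+F(T-t)e(t).$$

Let $\mathcal F_t$ contain everything observed up to time $t$, including any randomization by the controller. We make two assumptions.

**(A1) Full flexibility.** A controller may choose any $\mathcal F_t$-adapted load $d$ with $\sum_t d(t)=\hat E_T$.

**(A2) Bounded i.i.d. updates.** The $x_t$ have a common bounded law that does not depend on $T$, with mean $0$ and variance $\sigma^2>0$. Each $x_t$ is independent of $\mathcal F_{t-1}$.

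Assumption (A1) says that device constraints never bind. It extends to all controllers the flexibility that the valley-filling assumption grants to MPC. Lower bounds over all controllers remain valid without it. Assumption (A2) holds if the pairs $(a(t),e(t))$ are bounded and i.i.d. and $f(k)=0$ for $k\ge1$. Section V-D treats other short-memory filters.

Define $\epsilon:=\operatorname{ess\,sup}|x_1|$ and
$$\Lambda(p):=\ln\mathbb Ee^{px_1},\qquad I(y):=\sup_p\,[py-\Lambda(p)],\qquad \kappa^2:=\sup_{p\ne0}\frac{2\Lambda(p)}{p^2}=\sup_{y\ne0}\frac{y^2}{2I(y)} .$$
We always have $\kappa\ge\sigma$. Equality holds for uniform updates and for symmetric two-point updates.

As in [2], let $V_\eta:=\min\{c:\mathbb P(V\le c)\ge\eta\}$, so that $V_1$ is the worst case. Write
$$L:=\ln\frac1{1-\eta},$$
and let $V^*_\eta$ be the infimum of $V_\eta$ over all controllers. The infimum is taken separately for each $\eta$, so this benchmark knows which quantile will be measured.

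**Definition 1.** A sequence of controllers, one for each $T$, is **tail-optimal** if $V_\eta\le(1+o(1))V_\eta^*$ as $T\to\infty$, uniformly over $\eta\in[1/2,1]$.

## III. Deferrable load control as a tracking problem

Let $\hat D_t:=\frac Tt\sum_{\tau\le t}d(\tau)$ be the total obtained by extrapolating the consumption so far, and put $\hat D_0:=\hat E_0$. Define the *correction* $v_t:=\hat D_t-\hat D_{t-1}$ and the *gap* $z_t:=\hat E_t-\hat D_t$.

Choosing $d$ causally is equivalent to choosing $v$ causally, subject to
$$z_t=z_{t-1}+x_t-v_t,\qquad z_0=z_T=0. \tag{1}$$
Let $\bar d_t=\hat D_t/T$ be the running mean of the load. The running-variance identity [10] gives $TV=\sum_{t\ge2}t(t-1)(\bar d_t-\bar d_{t-1})^2$, that is,
$$TV=\sum_{t=1}^Tw_tv_t^2,\qquad w_t:=\frac{t(t-1)}{T^2}. \tag{2}$$
We work with (1) and (2) from now on. Note that the first correction is free.

MPC spreads each update evenly over the remaining slots, so $d(t)=d(t-1)+x_t/(T-t+1)$. Let $x'_j:=x_{T+1-j}$ and $S_j:=x'_1+\dots+x'_j$. Expanding the square, as in [2], gives
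$$TV^{\rm MPC}=\sum_{j,k=1}^T\Big(\frac1{\max(j,k)}-\frac1T\Big)x_j'x_k'=\sum_{j=1}^{T-1}\frac{S_j^2}{j(j+1)} . \tag{3}$$

## IV. Performance analysis

### A. Average and worst case of MPC (previous work)

Equation (3) recovers the formulas of [1] and [2]:
$$\mathbb EV^{\rm MPC}=\frac{\sigma^2}T\sum_{j=2}^T\frac1j,\qquad \max_{|x_t|\le\epsilon}V^{\rm MPC}=\epsilon^2\Big(1-\frac1T\sum_{j=1}^T\frac1j\Big).$$
Thus the mean vanishes while the worst case tends to $\epsilon^2$.

### B. Worst-case analysis

Two thirds of this worst case can be avoided. The next result does not need (A2), so it covers every filter $f$.

**Theorem 1.** *Assume (A1), and let the updates be arbitrary subject to $|x_t|\le\epsilon_t$. The least worst-case load variation of a deterministic controller is*
$$\frac1T\min\Big\{\sum_tw_tc_t^2:\ c\ge0,\ \ \sum_{\tau\ge t}c_\tau\ge\sum_{\tau\ge t}\epsilon_\tau\ \text{ for all }t\Big\}. \tag{4}$$
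*It is attained by clipping $z_{t-1}+x_t$ to $[-c_t,c_t]$ to obtain $v_t$, for an optimal $c$. If $\epsilon_t\equiv\epsilon$, the value is*
$$\frac{\epsilon^2}3\Big(1-\frac1{T^2}\Big),$$
*and it is attained by $v_t=x_t$.*

The rule $v_t=x_t$ keeps cumulative consumption equal to $(t/T)\hat E_t$. Its mean is about $\sigma^2/3$, far above that of MPC. This contrast suggests a trade-off between the mean and the worst case. Section V shows that, to leading order, there is none for symmetric updates.

### C. Quantiles of MPC

**Proposition 1.** *Assume (A1) and (A2).*

*(a) For all $T\ge2$ and $\eta\in(0,1)$,*
$$TV_\eta^{\rm MPC}\le\kappa^2\big(\sqrt{\ln T+2+2L}+\sqrt{2L}\big)^2 .$$

*(b) If $L/\ln T\to l\in(0,\infty)$, then*
$$\liminf\frac{TV^{\rm MPC}_\eta}{\ln T}\ge\sigma^2\big(\sqrt{1+2l}+\sqrt{2l}\big)^2 .$$

For $\eta\ge1/2$ the bound of [2] is of order $L\ln T$, whereas (a) is of order $L+\ln T$. The expression in (b) corresponds to the rate function for quadratic functionals of the Ornstein–Uhlenbeck process [11]. See [12] for related results on logarithmic averages of random walks.

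## V. Distributional analysis

We can now state the main result.

**Theorem 2.** *Under (A1) and (A2), a tail-optimal sequence of controllers exists if and only if $x_1$ and $-x_1$ have the same law.*

It follows from Theorems 3 and 4 below.

### A. Optimal quantiles for symmetric updates

Two functions describe the optimal quantiles. The first is
$$\psi(l):=\max_{0\le\ell\le l}\Big[\sigma^2(1+\sqrt{2\ell})^2+2\kappa^2(l-\ell)\Big]=\inf_{0<\theta<1/(2\kappa^2)}\Big[\frac{\sigma^2}{1-2\theta\sigma^2}+\frac l\theta\Big]. \tag{5}$$
By calculus, both expressions equal $\sigma^2(1+\sqrt{2l})^2$ up to $l_*:=\sigma^4/(2(\kappa^2-\sigma^2)^2)$. Beyond $l_*$ both are linear with slope $2\kappa^2$. If $\kappa=\sigma$, then $l_*=\infty$.

The second function, defined for $B\in[0,\infty]$, is
$$\Phi(B):=\sup\Big\{\int_0^1s^2y(s)^2ds:\ |y|\le\epsilon,\ \int_0^1I(y(s))\,ds\le B\Big\}.$$
In particular, $\Phi(\infty)=\epsilon^2/3$.

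**Theorem 3.** *Assume (A1) and (A2), and let the updates be symmetric. Let $T\to\infty$ with $\eta=\eta_T\in[1/2,1]$.*

*(i) If $L/\ln T\to l\in[0,\infty)$, then $V_\eta^*\sim\psi(l)\ln T/T$.*

*(ii) If $L/\ln T\to\infty$, then $V^*_\eta\sim\Phi(L/T)$.*

*(iii) Algorithm 1 below, with $\gamma=\gamma_T\to0$ slowly enough, is tail-optimal.*

Every sequence $\eta_T$ has a subsequence of type (i) or (ii), so all confidence levels are covered.

The two terms in the first form of (5) describe two ways for a day to go badly. One is a faint drift that follows the controller's own corrections over many time scales. The other is a burst of large updates in the last $O(\ln T)$ slots. The burst contributes only when $l>l_*$.

**Corollary 1.** *Under the assumptions of Theorem 3, the tail-optimal controller has $\mathbb EV\sim\sigma^2\ln T/T$ and $V_1\to\epsilon^2/3$. Both are asymptotically optimal.*

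**Example 1.** Suppose that the updates are uniform, so $\kappa=\sigma$, and let $1-\eta=T^{-l}$ with $l>0$. Proposition 1 and Theorem 3 give
$$\frac{V_\eta^{\rm MPC}}{V^*_\eta}\to\left(\frac{\sqrt{1+2l}+\sqrt{2l}}{1+\sqrt{2l}}\right)^2 .$$
This ratio increases from 1 to 4 with $l$. At $l=1$ it is about 1.70.

### B. A tail-optimal algorithm

Scale the updates so that $\sigma=1$. Fix an accuracy $\gamma\in(0,1/2]$, and set
$$\rho:=1-\gamma,\qquad m:=\lceil\gamma^{-3}\rceil,\qquad\bar\theta:=\rho/(2\kappa^2).$$

We divide time into shrinking blocks. Block $i$ ends at slot $T-\lfloor\rho^iT\rfloor$. Its length $n_i$ is within 1 of $\nu_i:=\gamma\rho^{i-1}T$. An *epoch* consists of $m$ consecutive blocks. We use $K$ epochs, where $K$ is the largest integer with $\rho^{mK}T\ge\sqrt{\ln T}$.

At the end of block $i\le mK$, the controller knows the sum $X_i$ of the updates in that block. It chooses a total correction $U_i$ and spreads it evenly over block $i+1$. After block $mK$, it also adds each new update $x_t$ to $v_t$ immediately.

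Within an epoch, renumber the blocks $1,\dots,m$. Put $r_i:=\nu_i+\dots+\nu_m$, $r_{m+1}:=0$ and $D:=\sum_{i=1}^m\nu_i/r_i$. The number $D$ depends only on $\gamma$. The thresholds $R$ and $M$ below are supplied by Lemma 4.

> **Algorithm 1.** Set $\theta_1=0$. In epoch $k=1,\dots,K$, let $Z_0=0$ and $Z_i=Z_{i-1}+X_i-U_i$.
>
> 1. *Normal mode.* As long as $|X_j|\le R\sqrt{\nu_j}$ for all $j\le i$, set
> $$U_i=\frac{\nu_i}{\nu_i+(1-2\theta_k)r_{i+1}}\,(Z_{i-1}+X_i).$$
> 2. *Alarm.* If $i$ is the first block with $|X_i|>R\sqrt{\nu_i}$, set $U_j=X_j+\nu_jZ_{i-1}/r_i$ for $j=i,\dots,m$.
> 3. *Learning.* Compute $C_k=\sum_iU_i^2/\nu_i$. Let $\theta_{k+1}$ be the projection onto $[0,\bar\theta]$ of
> $$\theta_k+K^{-1/2}\Big[\min(C_k,M)-\frac D{(1-2\theta_k)^2}\Big].$$

Every epoch ends with $Z_m=0$, so (1) holds.

Step 1 is the risk-sensitive feedback of [5], [6] for one epoch. Step 2 handles bursts, for which a Gaussian approximation fails. Step 3 is online gradient ascent [13] on the exponent of a Chernoff bound. Because it has vanishing average regret, one run performs as if $\theta$ had been tuned to each confidence level separately.

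### C. Asymmetric updates

**Theorem 4.** *Assume (A1) and (A2), and suppose that the updates are not symmetric. There is a constant $c>0$, depending only on their law, with the following property. For any sequence of controllers with $V_{1/2}\to0$ and all large $T$, some $\eta\in[1/2,1]$ satisfies $V_\eta\ge V_\eta^*+c$.*

When one direction of error is more dangerous than the other, a cautious controller leans toward it in advance. A controller with a small median cannot afford to do so. The theorem shows that every asymmetry causes this conflict, even one that appears only in high moments.

To deduce the "only if" part of Theorem 2, note that a tail-optimal sequence has $V_{1/2}\to0$ by Proposition 1(a). Also, $V_\eta^*\le\epsilon^2/3$ by Theorem 1. Hence the gap $c$ gives a ratio of at least $1+3c/\epsilon^2$, which is a contradiction.

### D. Correlated prediction errors

Suppose that the pairs $(a(t),e(t))$ are bounded and i.i.d., and that $\sum_k(F(k)-F_\infty)^2<\infty$ for some $F_\infty$. This includes every filter with finite or exponentially decaying response. Let $\tilde x_t:=a(t)-\lambda+F_\infty e(t)$, and assume that it has positive variance.

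Subtracting the observed quantity $x_t-\tilde x_t$ from $v_t$ is a bijection between controllers for $x$ and controllers for $\tilde x$. By (2), it changes $\sqrt{TV}$ by at most $\|x-\tilde x\|_2=O(1)$. Lemma 3 shows that $TV_{1/2}^*\to\infty$. Hence Theorems 2–4 hold in this setting with the law of $\tilde x_1$, where Algorithm 1 is run on $\tilde x$ and $x_t-\tilde x_t$ is added to its corrections.

## VI. Conclusion

For fully flexible loads with bounded i.i.d. forecast updates, symmetry decides whether a utility must choose a confidence level before choosing a controller. With symmetric updates, one controller is asymptotically best on average, at every upper quantile, and in the worst case. With asymmetric updates, no controller is best at all of these quantiles.

The main limitation is (A1), since binding device constraints may change the answer. In addition, we give no rate of convergence for Algorithm 1, and we do not determine the optimal quantiles for asymmetric updates.

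## Appendix

We use three standard facts; see, e.g., [14] for the first two. Here $\bar x$ denotes the mean of $n$ updates.

**(F1)** For $s\ge0$, $\mathbb P(nI(\bar x)>s)\le2e^{-s}$. For symmetric updates and $0\le y<\epsilon$, $\mathbb P(\bar x\ge y)=e^{-nI(y)-o(n)}$.

**(F2)** As $h\to0$, the exponential tilt of the update law with mean $h$ has variance $\sigma^2+o(1)$ and relative entropy $I(h)\sim h^2/(2\sigma^2)$. For any measure $\mathbb Q$ and event $\mathcal E$,
$$\mathbb Q(\mathcal E)\ln\frac1{\mathbb P(\mathcal E)}\le \mathrm{KL}(\mathbb Q\|\mathbb P)+\ln2 .$$

**(F3)** If $\mathbb Ee^{pX}\le e^{\nu p^2/2}$ for all $p$, and $0\le2c\nu<1$, then
$$\mathbb Ee^{c(z+X)^2}\le(1-2c\nu)^{-1/2}\exp\frac{cz^2}{1-2c\nu}.$$
Equality holds for $X\sim N(0,\nu)$. This follows by writing $e^{cs^2}=\mathbb Ee^{\sqrt{2c}\,sN}$ with $N$ standard normal.

### A. Proof of Theorem 1

The adversary pushes the gap away from zero, as in extremal aiming [15].

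**Lemma 1.** *Divide a final segment of the horizon into blocks of lengths $n_1,\dots,n_J$, and let $y_j\ge0$. Suppose that the updates in block $j$ have a sum of magnitude at least $n_jy_j$, with the sign of the gap at the start of that block (positive if the gap is zero). Let $U_j$ be the sum of the corrections made during block $j$. Then*
$$\sum_{i\ge j}|U_i|\ge\sum_{i\ge j}n_iy_i\quad\text{for all }j. \tag{6}$$
*If also $w_t\ge\omega_j\ge0$ on block $j$ and $\omega_jy_j$ is nondecreasing, then $TV\ge\sum_jn_j\omega_jy_j^2$.*

*Proof.* Over block $i$, the quantity $|z|$ increases by at least $n_iy_i-|U_i|$. Summing over $i\ge j$ and using $z_T=0$ gives (6). By Cauchy–Schwarz,
$$TV\ge\sum_j\frac{\omega_jU_j^2}{n_j}\ge\sum_jn_j\omega_jy_j^2+2\sum_j\omega_jy_j\big(|U_j|-n_jy_j\big).$$
The last sum is nonnegative by (6) and summation by parts. ∎

*Proof of Theorem 1.* Apply (6) with blocks of length one and $y_t=\epsilon_t$. It shows that $c_t=|v_t|$ is feasible in (4), which proves the lower bound.

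Under the clipping rule, $|z_t|\le(|z_{t-1}|+\epsilon_t-c_t)^+$. Iterating,
$$|z_T|\le\max_t\Big(\sum_{\tau\ge t}(\epsilon_\tau-c_\tau)\Big)^+=0 .$$
The rule is therefore feasible, and it has $TV\le\sum_tw_tc_t^2$.

If $\epsilon_t\equiv\epsilon$, Lemma 1 gives the lower bound $\epsilon^2\sum_tw_t=\epsilon^2(T^2-1)/(3T)$ on $TV$. The rule $v_t=x_t$ attains it. ∎

### B. Proof of Proposition 1

Let $\Sigma_j:=\sum_{i\le j}S_i^2/(i(i+1))$, so that $TV=\Sigma_{T-1}$.

*(a)* Scale so that $\kappa=1$. Take $\beta\in(0,1/4]$ and $\theta=\beta(1-2\beta)$. For $j\ge2$,
$$\frac\theta{(j-1)j}+\frac\beta{j-2\beta}\le\frac\beta{j-1}.$$
By (F3), the process $M_j:=\exp(\theta\Sigma_{j-1}+\beta S_j^2/j)$, with $M_0:=1$, satisfies $\mathbb EM_j\le(1-2\beta/j)^{-1/2}\,\mathbb EM_{j-1}$. Since $M_{T-1}\ge e^{\theta TV}$,
$$\ln\mathbb Ee^{\theta TV}\le\sum_{j<T}\frac\beta{j-1/2}\le\beta(\ln T+2).$$
Markov's inequality now gives
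$$TV_\eta\le\frac{\ln T+2+2L}{1-2\beta}+\frac{2L}{2\beta}.$$
The minimizing $\beta$ lies in $(0,1/4]$ and yields (a).

*(b)* Choose $\alpha\in(0,1/2)$ with $\alpha^2/(2(1-2\alpha))=l$. Then $(1-2\alpha)^{-1}=(\sqrt{1+2l}+\sqrt{2l})^2$. Fix a positive $c<\sigma^2/(1-2\alpha)$, and let $j_0=\lceil\ln^2T\rceil$.

Define $\mathbb Q$ by tilting $x'_{j+1}$ to have conditional mean
$$h_j:=\frac{\alpha S_j}{j+1}\,\mathbf 1\{j\ge j_0,\ \Sigma_j\le c\ln T\}.$$
If $|S_j|=\delta j$, then $|S_i|\ge\delta j/2$ for at least $\delta j/(2\epsilon)$ indices $i\le j$. In that case $\Sigma_j\ge\delta^3j/(16\epsilon)$. It follows that $h_j\to0$ uniformly. Since $\sum_jh_j^2\le\alpha^2c\ln T$, (F2) gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le l'\ln T$ for some $l'<l$ and all large $T$.

Summation by parts gives
$$\Sigma_{T-1}=\sum_{j\le T}\frac{x_j'^2}j+2\sum_{j<T}\frac{S_jh_j}{j+1}+2\sum_{j<T}\frac{S_j(x'_{j+1}-h_j)}{j+1}-\frac{S_T^2}T .$$
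We have $\mathbb E_{\mathbb Q}S_{j+1}^2\le(1+\alpha/j)^2\mathbb E_{\mathbb Q}S_j^2+\epsilon^2$ and $\alpha<1/2$, so $\mathbb E_{\mathbb Q}S_j^2=O(j)$. Therefore the third term, the fourth term and $\Sigma_{j_0}$ are $o(\ln T)$ in $\mathbb Q$-probability. The first term is $(\sigma^2+o(1))\ln T$ in $\mathbb Q$-probability.

On the event $\{\Sigma_{T-1}\le c\ln T\}$, the second term is at least $2\alpha(1-o(1))(\Sigma_{T-1}-\Sigma_{j_0})$. Since $(1-2\alpha)c<\sigma^2$, this event has vanishing $\mathbb Q$-probability. By (F2),
$$\mathbb P(TV>c\ln T)\ge T^{-l'-o(1)}>1-\eta .\qquad∎$$

### C. Proof of Theorem 3

We first record some properties of $\Phi$.

**Lemma 2.** *For symmetric updates:*

*(a) The supremum defining $\Phi$ may be restricted to nonnegative nondecreasing $y$. Every $y$ that is feasible for $B$ satisfies $\int y^2\le3\Phi(B)$.*

*(b) $\Phi(cB)\le c\,\Phi(B)$ for $c\ge1$.*

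*(c) $0<\Phi(B)\le2\kappa^2B$ for $B>0$, and $\Phi$ is continuous on $(0,\infty]$.*

*Proof.* For (a), replace $y$ by the increasing rearrangement of $|y|$, and apply Chebyshev's integral inequality to $s^2$ and $y^2$.

For (b), let $y$ be feasible for $cB$. Compress it linearly onto $[1-1/c,1]$ and extend it by zero. The result is feasible for $B$ and retains at least a fraction $1/c$ of the objective.

For (c), the bounds follow from $y^2/(2\kappa^2)\le I(y)<\infty$ on $(-\epsilon,\epsilon)$. Continuity on $(0,\infty)$ follows from (b) and monotonicity. Constant functions $y<\epsilon$ give continuity at $\infty$. ∎

#### Lower bounds

Fix any sequence of controllers. Let $n=\lceil\ln^2T\rceil$ and $0\le n_0\le n$. Consider $J=\lfloor T/\ln^3T\rfloor$ consecutive blocks of length $n$ that end at $t_1:=T-n_0$. From the start of these blocks onward, $w_t=1-o(1)$. Let $\sqrt n\,u_j$ and $\sqrt n\,\xi_j$ be the sums of the corrections and of the updates in block $j$.

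The next lemma does not need symmetry.

**Lemma 3.** *Fix $c>0$ and $\alpha\in[0,1)$ with $(1-\alpha)^2c<\sigma^2$. The event*
$$\mathcal E:=\Big\{\sum_{j\le J}u_j^2+z_{t_1}^2/n>c\ln T\Big\}$$
*has probability at least $T^{-\alpha^2c/(2\sigma^2)-o(1)}$. If $\alpha=0$, its probability tends to 1.*

*Proof.* Let $h_1=0$ and $h_j=\alpha u_{j-1}\mathbf 1\{u_1^2+\dots+u_{j-1}^2\le c\ln T\}$ for $j\ge2$. Under $\mathbb Q$, tilt each update in block $j$ to have mean $h_j/\sqrt n$.

We have $\sum_jh_j^2\le\alpha^2c\ln T$, so these means tend to zero uniformly. By (F2),
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le(1+o(1))\frac{\alpha^2c\ln T}{2\sigma^2}.$$
It therefore suffices to prove that $\mathbb Q(\mathcal E)\to1$.

Under $\mathbb Q$, the variables $\zeta_j:=\xi_j-h_j$ are martingale differences with conditional variance $\sigma^2+o(1)$. By Hoeffding's lemma, their conditional moment generating functions are at most $e^{\epsilon^2p^2/2}$. Define
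$$Y_0:=z_{t_1-Jn}/\sqrt n,\qquad Y_j:=Y_{j-1}+\zeta_j-(1-\alpha)u_j .$$
On $\mathcal E^c$ all the indicators equal one. Hence $Y_J=z_{t_1}/\sqrt n+\alpha u_J$ and $Y_J^2\le2c\ln T$ on $\mathcal E^c$.

Choose $\beta<1$ with $\beta\sigma^2>(1-\alpha)^2c$. Put $k_j=J-j+n$ and $\phi_j=Y_{j-1}/(k_j+\beta)$. The inequality $s^2+\beta(y-s)^2/k\ge\beta y^2/(k+\beta)$ gives
$$(1-\alpha)^2u_j^2+\frac{\beta Y_j^2}{k_j}-\frac{\beta Y_{j-1}^2}{k_{j-1}}\ \ge\ \frac{\beta\zeta_j^2}{k_j+\beta}+\beta\Big(2\phi_j\zeta_j+\frac{1-\beta}2\phi_j^2\Big).$$

Sum over $j$. On $\mathcal E^c$, the left side sums to at most $(1-\alpha)^2c\ln T+o(1)$. The first terms on the right sum to $(\beta\sigma^2+o(1))\ln T$ in probability, by Chebyshev's inequality.

Let $W$ be the sum of the terms in parentheses. With $s=(1-\beta)/(4\epsilon^2)$, the moment generating function bound gives $\mathbb E_{\mathbb Q}e^{-sW}\le1$. Hence $W\ge-\sqrt{\ln T}$ with probability tending to one. By the choice of $\beta$, it follows that $\mathbb Q(\mathcal E^c)\to0$. ∎

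*Case (i).* If $l=0$, take $\alpha=0$ and $n_0=0$, so that $z_{t_1}=0$. For any $c<\sigma^2$, we obtain $TV\ge(1-o(1))c\ln T$ with probability tending to one. This proves the bound.

If $l>0$, fix $0\le\ell<l'<l$, $y\in(0,\epsilon)$ and a positive $c<\sigma^2(1+\sqrt{2\ell})^2$. Set
$$\alpha=\frac{\sqrt{2\ell}}{1+\sqrt{2\ell}},\qquad n_0=\Big\lfloor\frac{(l'-\ell)\ln T}{I(y)}\Big\rfloor .$$
Lemma 3 gives $\mathbb P(\mathcal E)\ge T^{-\ell-o(1)}$.

Condition on $\mathcal F_{t_1}$. By symmetry and (F1), with probability $T^{-(l'-\ell)-o(1)}$ the last $n_0$ updates have a sum of magnitude at least $n_0y$ with the sign of $z_{t_1}$. In that case,
$$\sum_{t>t_1}v_t^2\ge\frac{(|z_{t_1}|+n_0y)^2}{n_0}\ge\frac{z_{t_1}^2}n+n_0y^2 .$$
Thus $TV\ge(1-o(1))(c\ln T+n_0y^2)$ with probability at least $T^{-l'-o(1)}>1-\eta$. Taking the supremum over $c,y,l',\ell$ gives the first expression in (5).

*Case (ii).* Pass to a subsequence along which $L/T\to B\in[0,\infty]$.

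Suppose that $B=0$. Fix $y\in(0,\epsilon)$ and $\delta\in(0,1)$, and apply Lemma 1 to one block of length $\lfloor(1-\delta)L/I(y)\rfloor=o(T)$. By symmetry and (F1), its hypothesis holds with probability greater than $e^{-L}$. Taking the supremum over $y$ and $\delta$ gives
$$TV_\eta\ge(2\kappa^2-o(1))L\ge(1-o(1))\,T\Phi(L/T).$$

Suppose that $B>0$. Fix a finite $B'\in(0,B)$ and a nondecreasing function $y$ with values in $[0,\epsilon)$ that is nearly optimal for $\Phi(B')$. Apply Lemma 1 to $J$ blocks of length $\lfloor T/J\rfloor$, with $J$ fixed and
$$y_j=y\Big(\frac{j-1}J\Big),\qquad\omega_j=\Big(\frac{j-1}J\Big)^2 .$$
The hypothesis holds with probability at least $e^{-B'T-o(T)}>e^{-L}$. Hence
$$\liminf V_\eta\ge\frac1J\sum_j\omega_jy_j^2\ge\int_0^1s^2y(s)^2ds-\frac{\epsilon^2}J .$$
Let $J\to\infty$, optimize $y$, let $B'\uparrow B$, and use Lemma 2(c).

#### Upper bounds

Let $\sigma=1$ and fix $\gamma$. Constants may depend on $\gamma$ and on the update law. Put $g(\theta):=\theta/(1-2\theta)$.

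Within an epoch, let $\xi_i:=X_i/\sqrt{\nu_i}$. The epoch cost $C$ is a function of $(\theta,\xi)$ that depends neither on $T$ nor on the epoch.

Before the alarm, the gains lie in $[0,1]$, so $|X_i|$, $|U_i|$ and $|Z_i|$ are at most $mR\sqrt{\nu_1}$. After an alarm at $i$, we have $|U_j-X_j|\le|Z_{i-1}|$. Thus there is a constant $A=A(\gamma,R)$ such that, always,
$$\sum_{i=1}^m\frac{(U_i-X_i)^2}{\nu_i}\le A^2 . \tag{7}$$

**Lemma 4.** *There are constants $R$ and $M$ such that, for all large $T$, every epoch and every $\theta\in[0,\bar\theta]$,*
$$\mathbb E\exp\big(\theta\min(C,M)+\bar\theta(C-M)^+\big)\le3e^{Dg(\theta)} .$$

*Proof.* First suppose that $\xi$ is a standard Gaussian vector. Let $C^{(i)}$ be the cost if the alarm is forced at block $i$, and let $C^{(m+1)}$ be the cost with no alarm. Each is a quadratic form in $\xi$ whose coefficients are continuous in $\theta$.

Put $\beta_i=(1-2\theta)r_i$ and $\alpha_i=\nu_i+\beta_{i+1}=\beta_i+2\theta\nu_i$. In normal mode, with $0/0:=0$,
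$$\frac{U_i^2}{\nu_i}+\frac{Z_i^2}{\beta_{i+1}}=\frac{(Z_{i-1}+X_i)^2}{\alpha_i}.$$
By (F3) and induction, for $i\le m+1$,
$$\mathbb E\exp\Big(\theta\sum_{j<i}\frac{U_j^2}{\nu_j}+\frac{\theta Z_{i-1}^2}{\beta_i}\Big)=\prod_{j<i}\Big(1+\frac{2\theta\nu_j}{\beta_j}\Big)^{1/2}\le e^{Dg(\theta)} . \tag{8}$$
In particular, $\mathbb Ee^{\theta C^{(m+1)}}\le e^{Dg(\theta)}$.

If the alarm is forced at $i$, (F3) shows that the remaining blocks contribute the conditional factor
$$(1-2\theta)^{-(m-i+1)/2}\exp\big(\theta Z_{i-1}^2/\beta_i\big).$$
By (8), $\mathbb Ee^{\theta C^{(i)}}<\infty$. All eigenvalues of the form $2\theta C^{(i)}$ are therefore less than 1. By compactness, they are at most $1-\delta$ for some $\delta>0$, uniformly in $i$ and $\theta\in[0,\bar\theta]$. Hence
$$\mathbb Ee^{\theta C}\le e^{Dg(\theta)}+\mathbb E\Big[e^{(1-\delta)\|\xi\|^2/2};\ \max_i|\xi_i|>R\Big]\le2e^{Dg(\theta)}$$
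for $R$ large enough. Fix such an $R$.

Now return to the actual updates. The $\xi_i$ are independent and sub-Gaussian with variance proxy $\kappa^2(1+o(1))$. By (7), $C\le(\|\xi\|+A)^2$. Since $\bar\theta<1/(2\kappa^2)$, (F3) shows that $\mathbb Ee^{\theta'C}$ is uniformly bounded for some $\theta'>\bar\theta$. We can therefore fix $M$ such that $\mathbb E[e^{\bar\theta C};C>M]\le1/2$.

All block lengths tend to infinity. So $\xi$ converges in law to a standard Gaussian vector along any sequence of epochs. The function $e^{\theta\min(C,M)}$ is bounded, and it is jointly continuous in $(\theta,\xi)$ off the hyperplanes $|\xi_i|=R$. By compactness of $[0,\bar\theta]$, for large $T$ its expectation is at most $2e^{Dg(\theta)}+1/2$, uniformly in $\theta$ and the epoch. Adding the two bounds proves the lemma. ∎

*Case (i).* The functions $f_k(\theta):=\theta\min(C_k,M)-Dg(\theta)$ are concave on $[0,\bar\theta]$, with derivatives bounded by a constant. Step 3 is projected gradient ascent on them with step $K^{-1/2}$. By [13], on every sample path,
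$$\sum_kf_k(\theta_k)\ge\max_{\theta\in[0,\bar\theta]}\sum_kf_k(\theta)-O(\sqrt K).$$

Each $\theta_k$ is determined before epoch $k$. Lemma 4 therefore gives
$$\mathbb E\exp\sum_k\big[f_k(\theta_k)+\bar\theta(C_k-M)^+\big]\le3^K .$$
Combine these two bounds with Markov's inequality. For large $T$, with probability at least $1-e^{-L}$,
$$\sum_kC_k\le\frac{KD}{1-2\theta}+\frac{L+2K}\theta\qquad\text{for all }\theta\in(0,\bar\theta]. \tag{9}$$

We have $K\le\ln T/(m\ln(1/\rho))\le\gamma^2\ln T$, and
$$D\le1+\ln(r_1/r_m)\le1/\gamma+m\ln(1/\rho).$$
Thus $KD\le(1+\gamma)\ln T$ and $2K\le\gamma\ln T$. Substitute $\theta=\rho\theta'$ in (9) and use the second expression in (5) to get
$$\sum_kC_k\le\frac{1+\gamma}\rho\,\psi\Big(\frac L{\ln T}+\gamma\Big)\ln T .$$

Next, $\nu_i/n_{i+1}\to1/\rho$ uniformly, and only $O(\sqrt{\ln T})$ slots follow block $mK$. By (2) and the triangle inequality,
$$\sqrt{TV}\le\Big(\frac{1+o(1)}\rho\sum_kC_k\Big)^{1/2}+O\big((\ln T)^{1/4}\big).$$
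The function $\psi$ is concave and increasing with $\psi(0)=1$, so $\psi(l+\gamma)\le\psi(l)\psi(\gamma)$. We conclude that
$$\limsup\frac{TV_\eta}{\psi(l)\ln T}\le\frac{(1+\gamma)\psi(\gamma)}{\rho^2}. \tag{10}$$

*Case (ii).* Number the blocks globally. Let $v'_t=X_i/n_{i+1}$ on block $i+1$ for $1\le i\le mK$, and $v'_t=0$ elsewhere. By (7), $\|v-v'\|_2^2=O(\ln T)$. This is negligible, because Lemma 2(b) gives $T\Phi(L/T)\ge\Phi(1)\min(L,T)$.

Let $y(s)=X_i/n_i$ when $\lceil sT\rceil$ lies in block $i\le mK$, and $y(s)=0$ otherwise. Put $Y:=T\int_0^1I(y(s))\,ds$. For $s$ in the rescaled block $i$ and $t$ in block $i+1$, we have $t/T\le s+3\gamma$. By Minkowski's inequality and Lemma 2(a),
$$\sum_tw_tv_t'^2\le\frac{1+o(1)}\rho\,T\int_0^1(s+3\gamma)^2y(s)^2ds\le\frac{1+o(1)}\rho(1+6\gamma)^2\,T\Phi(Y/T).$$

By (F1), $\mathbb Ee^{\rho Y}\le(2/\gamma)^{mK}=e^{O(\ln T)}$. Hence $Y\le(1+o(1))L/\rho$ with probability at least $1-e^{-L}$. Lemma 2(b) now gives
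$$\limsup\frac{V_\eta}{\Phi(L/T)}\le\frac{(1+6\gamma)^2}{\rho^2}. \tag{11}$$
The argument also covers $L=\infty$.

The right sides of (10) and (11) tend to 1 as $\gamma\to0$, and they do not depend on $\eta_T$. Together with the lower bounds, this proves (i) and (ii).

By passing to subsequences, $\limsup_T\sup_{\eta\in[1/2,1]}V_\eta/V_\eta^*$ is at most the larger of these two constants. A diagonal choice of $\gamma_T$ proves (iii). ∎

*Proof of Corollary 1.* The worst case is Theorem 3 with $\eta=1$.

For the mean, write $\mathbb EV=\int_0^1V_\eta\,d\eta$. For fixed $\eta\in[1/2,1)$, we have $TV_\eta/\ln T\to\sigma^2$. By tail-optimality and Proposition 1(a), this ratio is $O(1+L)$ uniformly, which is integrable in $\eta$. Also $V_\eta\le V_{1/2}$ for $\eta<1/2$. Dominated convergence gives $\limsup T\,\mathbb EV/\ln T\le\sigma^2$. Lemma 3 with $\alpha=0$ and $n_0=0$ gives the matching lower bound for every controller. ∎

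### D. Proof of Theorem 4

We compare exponential moments of $TV$. For $u>0$, put $H_u(p):=\Lambda(p)-p^2/(4u)$ and
$$\Gamma(u,\mu):=\max_p\,[H_u(p)-\mu p]=\max_{|y|\le\epsilon}\,[u(y-\mu)^2-I(y)] .$$
The equality follows from $\Lambda(p)=\max_y[py-I(y)]$ by exchanging the maxima.

The second form shows that $\Gamma$ is continuous and strictly convex in $\mu$, with $\Gamma(u,\mu)\ge u\mu^2$. It has a unique minimizer $\mu(u)\in[-\epsilon,\epsilon]$, which is continuous in $u$. The minimum $G(u)$ is continuous and nondecreasing.

Let $u_*:=1/(2\kappa^2)$. For $u\le u_*$ we have $G(u)=\mu(u)=0$, and we extend this to $u=0$. Conversely, $G(u)=0$ forces $\mu(u)=0$ and $I(y)\ge uy^2$ for all $y$. Hence $G(u)>0$ for $u>u_*$.

For $u>u_*$, let $p_-(u)$ and $p_+(u)$ be the smallest and largest maximizers of $H_u(p)-\mu(u)p$. Optimality of $\mu(u)$ gives $p_-(u)\le0\le p_+(u)$. Both inequalities are strict because $G(u)>0=H_u(0)$. Moreover,
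$$H_u(p_\pm)=G(u)+\mu(u)p_\pm,\qquad G(u)\le2\epsilon|p_\pm|, \tag{12}$$
where the inequality uses $\Lambda(p)\le\epsilon|p|$.

**Lemma 5.** *The intervals $[p_-(u),p_+(u)]$ increase with $u$. If $\mu\equiv0$, then the updates are symmetric.*

*Proof.* Let $u_*<u<u'$, and consider
$$\chi(p):=G(u)+\mu(u)p+H_{u'}(p)-H_u(p)-G(u')-\mu(u')p .$$
This is a strictly convex quadratic. It is nonpositive at $p_\pm(u)$, and hence negative between these two points. It is nonnegative at $p_\pm(u')$. Both intervals contain zero in their interior, so the first lies inside the second.

Now suppose that $\mu\equiv0$. Then $G=\max_p[\Lambda(p)-rp^2]$ is a convex function of $r=1/(4u)$. Wherever it is differentiable, every maximizer satisfies $p^2=-dG/dr$. At such points with $u>u_*$, we get $p_-=-p_+$ and $\Lambda(p_+)=\Lambda(-p_+)$.

Different values of $u$ give different values of $p_+$, since $\Lambda'(p_+)=p_+/(2u)$. The real-analytic function $\Lambda(p)-\Lambda(-p)$ thus has uncountably many zeros, and so it vanishes identically. ∎

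*Proof of Theorem 4.* By Lemma 5, $\mu$ is not identically zero. Since $\mu$ is continuous, there is a $\theta>u_*$ such that
$$\bar\mu:=\int_0^1\mu(\theta s^2)\,ds=\theta^{-1/2}\int_0^{\sqrt\theta}\mu(s^2)\,ds\ne0 .$$
Put $\bar G:=\int_0^1G(\theta s^2)\,ds$.

*Step 1: a controller that leans in advance.* Let $n=\lfloor\sqrt T\rfloor$ and $J=\lfloor T/n\rfloor-1$. Let $\bar x_j$ be the mean update in the $j$th block of length $n$. Put $s_j=jn/T$ and $\mu_j=\mu(\theta s_j^2)$.

Make the free correction $v_1=n\sum_{j\le J}\mu_j$. For $j\le J$, use the correction $\bar x_j-\mu_j$ in each slot of block $j+1$. After slot $Jn$, also add $x_t$ to $v_t$. This satisfies (1).

Let $V'$ be the resulting load variation. By (2) and the definition of $G$,
$$\theta TV'\le\sum_{j\le J}n\theta s_j^2(\bar x_j-\mu_j)^2+O(n)\le\sum_{j\le J}n\Big[G(\theta s_j^2)+\min\big(I(\bar x_j),4\theta\epsilon^2\big)\Big]+O(n).$$
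By (F1), $\mathbb E\exp\big(n\min(I(\bar x_j),4\theta\epsilon^2)\big)\le1+8\theta\epsilon^2n$. The blocks are independent, so
$$\ln\mathbb Ee^{\theta TV'}\le T\bar G+o(T). \tag{13}$$

*Step 2: controllers with a small median.* Let $s_*=\sqrt{u_*/\theta}$, and choose $s_0\in(s_*,1)$ with $3\epsilon(s_0-s_*)<|\bar\mu|$. Let $q_0$ be whichever of $p_\pm(\theta s_0^2)$ has the sign of $\bar\mu$. By (12),
$$\Delta:=\int_{s_0}^1\big[G(\theta s^2)+q_0\mu(\theta s^2)\big]ds-\bar G\ \ge\ |q_0|\big(|\bar\mu|-3\epsilon(s_0-s_*)\big)>0 .$$

Put $t_0=\lceil s_0T\rceil$ and $u_t=\theta w_t$. Then $u_t\ge\theta s_0^2$ for $t>t_0$. We claim that every controller satisfies
$$\ln\mathbb E\Big[\exp\sum_{\tau>t}u_\tau v_\tau^2\ \Big|\ \mathcal F_t\Big]\ge qz_t+\sum_{\tau>t}\big[G(u_\tau)+q\mu(u_\tau)\big] \tag{14}$$
for $t_0\le t<T$ and all $q\in[p_-(u_{t+1}),p_+(u_{t+1})]$.

We use backward induction. At $t=T$, (14) holds for every $q$ because $z_T=0$. Suppose that it holds at $t>t_0$. By Lemma 5, we may apply it with $q=p_\pm(u_t)$. From (1),
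$$u_tv_t^2+qz_t\ge q(z_{t-1}+x_t)-\frac{q^2}{4u_t}.$$
Taking the conditional expectation over $x_t$ produces the term $H_{u_t}(q)$. By (12), this equals $G(u_t)+q\mu(u_t)$. So (14) holds at $t-1$ for both endpoints $q=p_\pm(u_t)$. Its right side is affine in $q$, so it also holds between them. This proves the claim.

Now suppose that $V_{1/2}\to0$. Since $z_{t_0}=\sum_{t>t_0}(v_t-x_t)$, Cauchy–Schwarz gives
$$|z_{t_0}|\le\frac{T\sqrt V}{s_0}+\Big|\sum_{t>t_0}x_t\Big| .$$
Hence there are $\delta_T\to0$ such that $\mathbb P(|z_{t_0}|\le\delta_TT)\ge1/3$ for large $T$. This event belongs to $\mathcal F_{t_0}$. Applying (14) on it, with $t=t_0$ and $q=q_0$, gives
$$\ln\mathbb Ee^{\theta TV}\ge T(\bar G+\Delta)-o(T). \tag{15}$$

*Step 3: from moments to quantiles.* Let $c=\Delta/(2\theta)$. Suppose that $V_\eta<V_\eta^*+c$ for all $\eta\in[1/2,1]$. Since $V_\eta^*\le V'_\eta$,
$$\mathbb Ee^{\theta TV}\le2\int_{1/2}^1e^{\theta TV_\eta}\,d\eta\le2e^{T\Delta/2}\,\mathbb Ee^{\theta TV'} .$$
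For large $T$, this contradicts (13) and (15). ∎
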